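# Flow shops with reentry: The maximum waiting time objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flow shop with reentry, every job makes a prescribed number of loops through the same $m$ machines. With unit processing times and no release dates, such a shop is known to behave much like $m$ parallel machines. We ask how long jobs must wait when they are released over time, and we minimize the largest total waiting time of a job. On parallel machines with preemption, this problem is solved by network flows. For the reentrant shop, we prove that it is strongly NP-complete to decide whether jobs with at most three loops can all finish with at most two units of waiting. Lowering either constant makes the problem polynomial. With individual deadlines, two loops already suffice for hardness. We also give a polynomial-time algorithm with value at most $\min\{5W^*,\,W^*+2m-2\}$, where $W^*$ is the optimum. Finally, we show that it is NP-hard to achieve an additive error of $m/15$ or an asymptotic ratio below $3/2$. Unless P = NP, the best additive error attainable in polynomial time is therefore $\Theta(m)$.

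## 1 Introduction

A flow shop with reentry consists of $m$ machines in series, which each job passes through several times. Each pass is called a loop, and a job can begin a new loop only after the preceding one has left machine $m$. When all operations take unit time, the loops whose start times agree modulo $m$ follow one another as if they shared a machine. Von Aspern et al. (2024) call such sequences progressions. They use them to show that the total weighted completion time can be minimized without ever interrupting a job between loops. This allows them to carry algorithms and performance guarantees over from parallel machines.

We ask whether this resemblance survives when jobs arrive over time and none of them should wait for long. Our objective is the maximum, over all jobs, of the time spent waiting before and between loops. Interruptions are now essential, so the natural counterpart is preemptive scheduling on parallel machines, which is polynomially solvable (Horn, 1974). We obtain three results.

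- We locate the exact point at which the reentrant problem becomes hard. Deciding whether all waiting times can be kept to at most $s$, for jobs with at most $L$ loops, is strongly NP-complete if $L\ge3$ and $s\ge2$. It is polynomial otherwise. We give the corresponding classification for job-dependent limits as well.
- We approximate the optimum within a factor of 5 and within an additive error of $2m-2$. The factor comes from a block version of the "Most Remaining Loops First" (MRL) rule. The additive bound comes from treating the shop as $m$ parallel machines.
- We prove that, unless P = NP, no polynomial-time algorithm has additive error $m/15$. In terms of $m$, the parallel machine model is thus as accurate as any efficient method, up to a constant factor.

Reentrant lines are a standard model of semiconductor production (Graves et al., 1983), where a bound on waiting translates into a delivery date for each order. The unit-time model also describes a pipelined processor that executes chains of dependent instructions (Bruno et al., 1980).

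For unit-time reentrant flow shops without release dates, Yu and Pinedo (2020) show that MRL minimizes the makespan. Reductions between unit-time shops and parallel machines are studied by Timkovsky (2003) and, for random numbers of loops, by von Aspern et al. (2026). Seen from machine 1, our jobs are chains of unit tasks with a common minimum delay $l=m-1$. Such chains can be scheduled in polynomial time if they have a common release date, if they have a common deadline, or if $l=1$ (Bruno et al., 1980). Hardness is known for trees in place of chains (Brucker and Knust, 1999). It is also known for chain models in which delays may differ between precedence constraints (Yu et al., 2004; Bodlaender and van der Wegen, 2020; see also Mallem et al., 2022). We know of no earlier study of the maximum waiting time in this shop. Our hardness result also covers the more general problem $1|chains(l),p_j=1,r_j|L_{\max}$, which, as far as we know, had remained unclassified.

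Section 2 defines the problem, and Section 3 introduces coarse schedules, which interpolate between the shop and parallel machines. Section 4 contains the complexity classification and the approximation algorithm. Section 5 proves the lower bounds on approximation. Section 6 closes with open questions.

## 2 Problem description and notation

There are $m$ machines and $n$ jobs. Job $j$ has a release date $r_j\in\mathbb N_0$ and requires $\mathcal L_j\ge1$ loops. Every operation takes one time unit. We write $S_{jk}$ for the time at which loop $k$ of job $j$ starts on machine 1, and $[a,b]$ for the set of integers from $a$ to $b$.

Rounding start times down and sending each loop through the shop without pause creates no conflict and delays no job. A *schedule* is therefore a family of pairwise distinct integers $S_{jk}$ with
$$S_{j1}\ge r_j\qquad\text{and}\qquad S_{j,k+1}\ge S_{jk}+m.$$
A job is *interrupted* whenever the second inequality is strict. It completes at time $C_j=S_{j\mathcal L_j}+m$, and its *waiting time* is
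$$W_j=C_j-r_j-m\mathcal L_j.$$
The problem $F|reentry,\,p_{ijk}=1,\,r_j|W_{\max}$ is to minimize $W_{\max}=\max_jW_j$. This is the maximum lateness for the due dates $r_j+m\mathcal L_j$. We denote the optimum by $W^*$.

In the decision version, each job also has a *limit* $s_j\in\mathbb N_0$. The instance is *feasible* if some schedule satisfies $W_j\le s_j$ for all $j$. Job-dependent limits are equivalent to deadlines.

If a job waits at a time at which no loop starts, its next loop can be moved to that time. We may thus always assume that no job waits longer than $\sum_j\mathcal L_j$. Our algorithms accept binary input and describe a schedule by its first start times and its interruptions. Our hardness results hold for unary input.

The next example shows that non-interruptive schedules can be arbitrarily bad for this objective.

**Example 2.1.** Let $m=3$. Three jobs with $2N$ loops each are released at times $0,1,2$, and a job with one loop is released at time $3N$. Starting the short job at once and delaying all subsequent loops by one unit gives $W_{\max}=1$. Suppose that a non-interruptive schedule has $W_{\max}\le3N-3$. The short job then starts at some $t\in[3N,6N-3]$, and each long job also starts a loop in $[t,t+2]$. This is impossible, so every non-interruptive schedule has $W_{\max}\ge3N-2$.

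## 3 Preliminaries and coarse schedules

This section introduces a version of the problem in which several loops may start together. We use it both in the algorithm and in the lower bounds.

**Definition 3.1.** A *coarse instance* consists of a period $q\ge1$, a $q$-periodic capacity function $\kappa:\mathbb Z\to\mathbb N_0$, and jobs with release dates $\rho_j$, numbers of loops $\mathcal L_j$, and limits $\sigma_j$. A *coarse schedule* is a family of integers $T_{jk}$ with
$$T_{j1}\ge\rho_j,\qquad T_{j,k+1}\ge T_{jk}+q,\qquad T_{j\mathcal L_j}\le\rho_j+(\mathcal L_j-1)q+\sigma_j,$$
in which each value $t$ occurs at most $\kappa(t)$ times. The instance is *feasible* if it has a coarse schedule. A *run* is a maximal sequence of successive loops of one job whose times increase in steps of exactly $q$.

The flow shop is the case $q=m$, $\kappa\equiv1$. The case $q=1$, $\kappa\equiv m$ describes $m$ parallel machines with preemption at integer times.

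For $1\le q\le m$, let $\tau_t=\lceil tm/q\rceil$ and call $[\tau_t,\tau_{t+1}-1]$ *block* $t$. Each block contains $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ times. Time $x$ lies in block $\beta(x)=\lfloor xq/m\rfloor$, and $\beta(x+m)=\beta(x)+q$.

The following lemma places every run in a single progression. Bodlaender and van der Wegen (2020) use the same kind of interval coloring for chains with exact delays.

**Lemma 3.2.** *Suppose that $\kappa(t)\le\tau_{t+1}-\tau_t$ for all $t$. Given a coarse schedule by its runs, one can compute in polynomial time distinct integers*
$$S_{jk}\in[\tau_{T_{jk}},\ \tau_{T_{jk}}+\kappa(T_{jk})-1]$$
*such that $S_{j,k+1}\ge S_{jk}+m$, with equality inside each run.*

*Proof.* Fix a residue $c$ modulo $q$. The runs with this residue are intervals of $c+q\mathbb Z$, and at most $\kappa(c)$ of them share a point. Scanning them in order of their first times, we label them from $[0,\kappa(c)-1]$ so that intersecting runs receive different labels. Let $S_{jk}$ be $\tau_{T_{jk}}$ plus the label of its run.

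Since $S_{jk}$ lies in block $T_{jk}$, these integers are distinct. Inside a run they increase in steps of $m$. If $T_{j,k+1}>T_{jk}+q$, then $S_{j,k+1}$ lies in a later block than $S_{jk}+m$. ∎

**Definition 3.3.** The *$q$-relaxation* of a flow shop instance with limits is the coarse instance with period $q$, the same numbers of loops, and
$$\kappa(t)=\tau_{t+1}-\tau_t,\qquad \rho_j=\beta(r_j),\qquad \sigma_j=\beta(r_j+s_j)-\beta(r_j).$$

The error of this relaxation is less than two block lengths.

**Lemma 3.4.** *If an instance is feasible, so is its $q$-relaxation. Conversely, a coarse schedule of the $q$-relaxation yields in polynomial time a schedule with*
$$W_j\le s_j+2\left(\lceil m/q\rceil-1\right)\quad\text{for all }j,$$
*in which jobs are interrupted only between runs.*

*Proof.* For the first claim, take $T_{jk}=\beta(S_{jk})$. For the second, let $B=\lceil m/q\rceil$. The integers from Lemma 3.2 satisfy
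$$S_{j1}\ge r_j-(B-1)\quad\text{and}\quad S_{j\mathcal L_j}\le r_j+s_j+(\mathcal L_j-1)m+(B-1).$$
Adding $B-1$ to all of them gives the required schedule. ∎

## 4 Complexity and a priority rule

Subsection 4.1 proves hardness for short jobs with small limits. Subsection 4.2 solves the problem for jobs with two loops. Subsection 4.3 presents the priority rule, derives the approximation guarantee, and completes the classification.

### 4.1 Complexity

We arrange time in a grid, where cell $(i,c)$ in row $i$ and column $c$ represents time $im+c$. A job *with rows $[i,i']$ and window $[a,b]$* has release date $im+a$, requires $i'-i+1$ loops, and has limit $b-a$. Scheduling it within its limit means choosing one cell in each of its rows, such that the columns lie in $[a,b]$ and never decrease from one row to the next. No cell may be chosen twice. All schedules in this subsection are required to respect the limits.

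Fix $s\ge2$ and let $w=3s$. For $b-a\ge s$, a *bar* on $[a,b]$ consists of $b-a$ jobs with the same rows, one for each $c\in[a,b-1]$. Job $c$ has window $[c',c'+s]$, where $c'=\min\{c,b-s\}$. This window lies in $[a,b]$ and contains $c$ and $c+1$. In a given row, the bar is in *left position* if each job $c$ uses column $c$, and in *right position* if each job $c$ uses column $c+1$. A bar that avoids one column of $[a,b]$ in some row fills all the others.

**Definition 4.1.** A *tile* is a set of jobs with rows in $[1,h]$, for some $h$, and windows in $[0,w]$. Given truth values $\alpha_i$ and $\omega_i$ for its rows, the tile may use cell $(i,0)$ only if $\alpha_i$ is false, and cell $(i,w)$ only if $\omega_i$ is true. The tile *realizes* a formula if it can be scheduled exactly when the formula holds.

**Lemma 4.2.** *The following tiles exist with all limits equal to $s$ and at most three loops per job. For $w=6$, they also exist with limits at most 3 and at most two loops per job.*

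| Tile | Rows | Formula |
|---|---|---|
| source | 1 | $\omega_1$ |
| sink | 1 | $\neg\alpha_1$ |
| wire | 1 | $\alpha_1\Rightarrow\omega_1$ |
| link | 2 | $(\alpha_1\Rightarrow\omega_1)\wedge((\alpha_1\vee\alpha_2)\Rightarrow\omega_2)$ |
| fork | 3 | $\alpha_1\Rightarrow(\omega_2\vee\omega_3)$ |
| join | 3 | $(\alpha_1\wedge\alpha_2)\Rightarrow\omega_3$ |

*Proof.* The source and the sink each consist of $s+1$ one-loop jobs, with window $[2s,3s]$ and $[0,s]$, respectively.

The wire and the link are bars on $[0,w]$ with one and two rows. If such a bar avoids column 0 in some row, one of its jobs uses column $w$ in that row and in any later row. This proves that the formulas are necessary. They are sufficient because the bar can be in right position from the first row with $\alpha_i$ true onward, and in left position in all other rows.

The rotation $(i,c)\mapsto(4-i,w-c)$ preserves nondecreasing column sequences and turns a fork into a join. It remains to construct forks. In both constructions, the only reachable cells in columns $0$ and $w$ are $(1,0)$, $(2,w)$, and $(3,w)$. We show that one of these cells must be used and that each suffices on its own.

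**(i) Common limit $s$.** The fork consists of the following jobs. The last three columns of the table give three schedules, in which every job keeps its column in all of its rows.

| Jobs | Rows | Window | Uses $(1,0)$ | Uses $(2,w)$ | Uses $(3,w)$ |
|---|---|---|---|---|---|
| set $X$ of $s-1$ jobs | 1 | $[0,s]$ | $[0,s-2]$ | $[1,s-1]$ | $[1,s-2]\cup\{s\}$ |
| $v$ | 1–2 | $[s-1,2s-1]$ | $s-1$ | $s+1$ | $s-1$ |
| $u$ | 1–3 | $[s,2s]$ | $s$ | $s$ | $s+1$ |
| set $Y$ of $s-1$ jobs | 2 | $[s,2s]$ | $[s+1,2s-1]$ | $[s+2,2s]$ | $\{s\}\cup[s+2,2s-1]$ |
| upper bar | 2 | on $[2s,3s]$ | left | right | left |
| lower bar | 3 | on $[s+1,3s]$ | left | left | right |

Suppose that none of the three cells is used. The lower bar fills $[s+1,3s-1]$, so $u$ uses column $s$ in row 3, and hence in all its rows. The jobs of $X$ then fill $[1,s-1]$. Thus $v$ lies in $[s+1,2s-1]$ in row 1, and therefore also in row 2. The upper bar uses cell $(2,2s)$. Only $s-2$ cells remain for the $s-1$ jobs of $Y$, a contradiction.

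**(ii) Two loops.** We take the source, sink, wire, and link for $s=2$, together with the following fork.

| Job | Rows | Window | Uses $(1,0)$ | Uses $(2,6)$ | Uses $(3,6)$ |
|---|---|---|---|---|---|
| $x$ | 1 | $[0,2]$ | 0 | 1 | 2 |
| $v$ | 1–2 | $[1,4]$ | 1 | 4 | 1 |
| $u$ | 1–2 | $[2,3]$ | 2 | 2 | 3 |
| $u'$ | 2–3 | $[3,4]$ | 3 | 3 | 4 |
| $y$ | 2 | $[2,5]$ | 4 | 5 | 2 |
| $y'$ | 2 | $[5,6]$ | 5 | 6 | 5 |
| bar | 3 | on $[4,6]$ | left | left | right |

Suppose again that none of the three cells is used. The bar forces $u'$ into column 3 in both of its rows, which forces $u$ into column 2 in both of its rows. Then $x$ uses column 1, so $v$ uses column 3 or 4 in row 1, and column 4 in row 2. As $y'$ uses column 5, no cell remains for $y$. ∎

We reduce from the following problem, which is NP-complete (de Berg and Khosravi, 2012).

**Definition 4.3.** An instance of PLANAR MONOTONE 3-SAT is a formula in conjunctive normal form together with a crossing-free drawing. Each clause has at most three literals, which are all positive or all negative. Variables are drawn as rectangles on a horizontal line, positive clauses as rectangles above it, and negative clauses as rectangles below it. Vertical segments, called *legs*, connect the clauses to their variables. The question is whether the formula is satisfiable.

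**Theorem 4.4.** *Deciding feasibility is strongly NP-complete in each of the following cases:*

*(a) every job has at most three loops and limit $s$, for any fixed $s\ge2$;*

*(b) every job has at most two loops and a limit of at most 3.*

*Proof.* Membership in NP is clear. Take an instance of PLANAR MONOTONE 3-SAT. By repeatedly deleting variables that do not occur with both signs, along with their clauses, we may assume that each variable has upper and lower legs.

We first translate the drawing into operations on an ordered list of Boolean variables. Each operation replaces consecutive entries by new variables and imposes a constraint.

| Operation | Old entries | New entries | Constraint | Tile |
|---|---|---|---|---|
| create | none | $c$ | $c$ | source |
| delete | $a$ | none | $\neg a$ | sink |
| fork | $a$ | $b,c$ | $a\Rightarrow(b\vee c)$ | fork |
| join | $a,b$ | $c$ | $(a\wedge b)\Rightarrow c$ | join |
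| copy | $a$ | $b,c$ | $a\Rightarrow(b\wedge c)$ | link |
| merge | $a,b$ | $c$ | $(a\vee b)\Rightarrow c$ | link |

Sweep a horizontal line down the drawing, keeping one entry for each leg that it crosses. The legs that end or begin at a rectangle are consecutive in this list, because the drawing has no crossings.

- At a positive clause, one create and at most two forks require that some leg is true.
- At a variable, merges followed by copies require that all lower legs are true if some upper leg is true.
- At a negative clause, at most two joins and one delete require that some leg is false.

If the formula is satisfiable, give each leg the value of its variable. This assignment extends to the intermediate entries so that all constraints hold. Conversely, if the constraints hold, set a variable true exactly when one of its upper legs is true. This satisfies every clause.

We now lay out the $N$ operations from left to right in the grid. *Slab* $t$ consists of the columns $[(t-1)w,tw]$, so adjacent slabs share a boundary column. At each boundary, the current list entries occupy distinct rows, in list order from top to bottom. An operation is performed by a slab that contains its tile and a wire for each other entry. In the same way, a link can move an entry down into an empty row directly below it.

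Before each operation, we move all entries that follow the affected position down by two rows, starting with the last entry. If the operation has two old entries, we also move the first down until it is directly above the second. This makes room for the tile. Between any two of these slabs, we insert a slab containing only the wires of the current entries. The layout has at most $2N$ rows and $Z=O(N^2)$ slabs. We set $m=Zw+1$.

Tiles can conflict only in boundary cells. Call a boundary cell true if it is reserved for the slab on its left, and false if it is reserved for the slab on its right. The instance is feasible exactly when some choice of these values satisfies the formulas of all tiles.

Because of the inserted slabs, a boundary cell that carries no list entry belongs to at most one tile, and we may reserve it for that tile. Unused inputs $\alpha_i$ are then false, and unused outputs $\omega_i$ are true. The tile formulas become the constraints of the operations, with each list variable replaced by a chain of implications from the operation that produces it to the operation that consumes it. A solution of the original constraints extends by making each chain constant. Conversely, each constraint stays satisfied when a new entry is changed from false to true, so we may give a whole chain the value at its end. Hence the instance is feasible if and only if the formula is satisfiable. All numbers are polynomially bounded, and Lemma 4.2 gives both cases. ∎

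### 4.2 Jobs with two loops

The fork in case (ii) has one two-loop window strictly inside another. The next theorem shows that the problem is easy without such nesting. Its proof tightens time windows, in the spirit of Garey and Johnson (1977).

**Theorem 4.5.** *Suppose that every job has at most two loops, and that the two-loop jobs can be indexed $1,\dots,p$ so that both $r_j$ and $r_j+s_j$ are nondecreasing. Then feasibility can be decided, and a schedule found, in polynomial time. In particular, $W_{\max}$ can be minimized in polynomial time if no job has more than two loops.*

*Proof.* By Section 2, we may replace each $s_j$ by $\min\{s_j,2n\}$, which preserves the hypothesis. Given a schedule that respects the limits, reassign to job $j\le p$ the $j$-th smallest first start time and the $j$-th smallest second start time of the two-loop jobs. Sorting preserves componentwise inequalities, so the result is again such a schedule. A feasible instance therefore has a *sorted solution*, that is, one whose first start times satisfy $x_1^*<\dots<x_p^*$.

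For a vector $x$ with $x_j\in[r_j,r_j+s_j]$, give the two loops of job $j\le p$ the ranges $[x_j,x_j]$ and $[x_j+m,r_j+s_j+m]$. Give each one-loop job the range $[r_j,r_j+s_j]$. An interval $[a,b]$ is *overloaded* if it contains more than $b-a+1$ ranges. By Hall's theorem, the loops can receive distinct times in their ranges exactly when no interval is overloaded. Only $O(n^2)$ intervals need to be tested.

Start with $x_j=r_j$ for all $j\le p$. While some interval $[a,b]$ is overloaded, choose the largest index $j$ with $x_j\in[a,b]$ and set $x_j=b+1$. Reject if there is no such index or if now $x_j>r_j+s_j$. There are $O(n^2)$ iterations, and if we do not reject, a bipartite matching gives a schedule.

We claim that $x\le x^*$ holds throughout, for every sorted solution $x^*$. Consider an iteration, and suppose that either no index exists or the chosen index satisfies $x_j^*\le b$. Then $x_i\in[a,b]$ implies $x_i^*\in[a,b]$, since $a\le x_i\le x_i^*\le x_j^*\le b$. All ranges other than those of the first loops can only shrink when $x$ is replaced by $x^*$. Thus $[a,b]$ is overloaded for $x^*$, a contradiction. This proves the claim and shows that no feasible instance is rejected.

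To minimize $W_{\max}$, we try each common limit in $[0,2n]$. ∎

### 4.3 Block Most Remaining Loops priority rule

We next solve coarse instances in which every limit $\sigma_j$ is 0 or 1. Call $\rho_j+(k-1)q$ the *home* of loop $k$ of job $j$. Each loop either starts at its home or is *postponed* by one unit. Once a loop is postponed, so are all later loops of its job.

Let $H_t$ be the set of jobs that have a loop with home $t$, and let $F_t=\{j\in H_t:\sigma_j=1\}$. These sets are empty for $t<0$. Coarse schedules correspond to families of postponed sets $P_t\subseteq F_t$ with
$$P_{t-q}\cap H_t\subseteq P_t\quad\text{and}\quad |P_t|\ge|H_t|+|P_{t-1}|-\kappa(t)\quad\text{for all }t.\tag{1}$$

The following rule postpones as few jobs as possible and gives priority as in the MRL rule of Yu and Pinedo (2020).

**Definition 4.6.** The *Block Most Remaining Loops* (BMRL) rule constructs postponed sets $G_t$ in increasing order of $t$. It first sets $G_t=G_{t-q}\cap H_t$. While $|G_t|<|H_t|+|G_{t-1}|-\kappa(t)$, it *adds* a job of $F_t\setminus G_t$ with the fewest remaining loops. It fails if no such job exists.

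**Example 4.7.** Let $q=m=3$ and $\kappa\equiv1$, and let all limits be 1. Jobs 1 and 2 are released at time 0 and require two loops and one loop, respectively. Two further one-loop jobs are released at time 4. BMRL postpones job 2 and one of the last two jobs, and all limits are met. Postponing job 1 instead of job 2 would leave three loops competing for times 4 and 5.

**Lemma 4.8.** *BMRL finds a coarse schedule for every feasible coarse instance with limits at most 1. It can be implemented in polynomial time.*

*Proof.* If the rule does not fail, its sets satisfy (1). Let $(P_t)$ be any family satisfying (1). We show by induction on $t$ that the rule does not fail at $t$ and that
$$|G_t\cap H_{t+kq}|\le|P_t\cap H_{t+kq}|\quad\text{for all }k\ge0.\tag{2}$$
This is trivial for $t<0$. By (1), and by (2) for $t-1$ and $k=0$,
$$|H_t|+|G_{t-1}|-\kappa(t)\le|P_t|\le|F_t|.\tag{3}$$
So the rule does not fail at $t$. Fix $k$ and write $A=H_{t+kq}$. There are two cases.

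**(i) No job added at $t$ belongs to $A$.** We have $H_{t-q}\cap A\subseteq H_t$. The induction hypothesis and (1) give
$$|G_t\cap A|=|G_{t-q}\cap A|\le|P_{t-q}\cap A|\le|P_t\cap A|.$$

**(ii) Some job added at $t$ belongs to $A$.** All jobs in $F_t\setminus A$ have fewer remaining loops than this job, so they belong to $G_t$. Since a job was added, $|G_t|$ equals the left side of (3). Hence
$$|G_t\cap A|=|G_t|-|F_t\setminus A|\le|P_t|-|P_t\setminus A|=|P_t\cap A|.$$

For the running time, suppose that no job is released at $t$ and none was added at $t-1$. Then $H_t\subseteq H_{t-q}$ and $G_{t-1}\subseteq G_{t-1-q}$, so
$$|H_t\setminus G_{t-q}|+|G_{t-1}|\le|H_{t-q}\setminus G_{t-q}|+|G_{t-1-q}|\le\kappa(t).$$
Thus no job is added at $t$. Each job is added at most once, so at most $2n$ times need to be inspected. At each of them, the required sets can be computed from the input and the times at which jobs were added. ∎

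To apply the rule, we choose blocks just long enough that all coarse limits are at most 1.

**Theorem 4.9.** *Let $s=\max\{1,s_1,\dots,s_n\}$. There is a polynomial-time algorithm that either correctly reports infeasibility or returns a schedule with*
$$W_j\le s_j+\min\{4s-4,\ 2m-2\}\quad\text{for all }j.$$
*If $s\le m$, no job is interrupted more than once. If $s\le\sqrt m$, then also $W_j\le s_j+2s$.*

*Proof.* We solve a $q$-relaxation and apply Lemma 3.4.

**(i) $s\le m$.** Let $q=\lfloor m/s\rfloor$. Every block has at least $s$ elements, so $[r_j,r_j+s_j]$ meets at most two blocks and $\sigma_j\le1$. BMRL solves the relaxation with at most two runs per job. Since $m\le qs+s-1$,
$$\lceil m/q\rceil\le s+\lceil(s-1)/q\rceil\le2s-1.$$
Clearly $\lceil m/q\rceil\le m$ as well. If $s\le\sqrt m$, then $q\ge s$ and $\lceil m/q\rceil\le s+1$.

**(ii) $s>m$.** Let $q=1$. The relaxation asks for a schedule on $m$ parallel machines with release dates, deadlines, and preemption at integer times. Horn (1974) decides the preemptive problem by a maximum flow computation. For integer data, an integral flow and the wrap-around rule of McNaughton (1959) give polynomially many pieces, all with integer endpoints. The resulting error is $2m-2\le4s-4$. ∎

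**Corollary 4.10.** *A schedule with $W_{\max}\le\min\{5W^*,\ W^*+2m-2\}$ can be computed in polynomial time. It satisfies $W_{\max}\le3W^*$ if $W^*\le\sqrt m$ or $W^*\ge m-1$. If $W^*\le m$, it interrupts each job at most once.*

*Proof.* The algorithm of Theorem 4.9 is exact for the common limit 0, so assume that it rejects this limit. It accepts the common limit $\sum_j\mathcal L_j$. Bisection between a rejected and an accepted value finds an $s$ such that $s$ is accepted and $s-1$ is rejected. Then $s\le W^*$, and the schedule returned for $s$ has the stated properties. ∎

In contrast to Example 2.1, a single interruption per job thus suffices for a constant ratio whenever $W^*\le m$. We can now complete the classification.

**Corollary 4.11.** *Fix $L\ge1$ and $s\ge0$, and consider jobs with at most $L$ loops.*

*(a) If all limits equal $s$, feasibility is strongly NP-complete for $L\ge3$, $s\ge2$. It is polynomial in all other cases.*

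*(b) If all limits are at most $s$, feasibility is strongly NP-complete for $L\ge3$, $s\ge2$ and for $L=2$, $s\ge3$. It is polynomial in all other cases.*

*Proof.* Hardness follows from Theorem 4.4. Theorem 4.9 is exact for $s\le1$. Theorem 4.5 covers $L=1$, and $L=2$ in (a). For $L=s=2$ in (b), replace each two-loop job with limit 0 by two one-loop jobs with limit 0, released $m$ units apart. The remaining two-loop jobs have limits 1 or 2. Ordering them by release date, with ties broken by limit, also orders the values $r_j+s_j$. Theorem 4.5 applies. ∎

## 5 Hardness of approximation

Theorem 4.4 only separates $W^*\le2$ from $W^*\ge3$, which leaves room for an algorithm with a small additive error. We rule this out in two steps. First, we fold the hard instances into coarse instances of constant period. Then we stretch each coarse time unit to a constant fraction of a loop.

### 5.1 Coarse instances with a fixed period

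The idea is to stack the slabs below one another. A family of jobs with nested rows passes the boundary values downward in reverse order, and a second such family restores the order.

**Lemma 5.1.** *Deciding feasibility of coarse instances with period 14 and all limits equal to 2 is strongly NP-hard.*

*Proof.* Take an instance constructed in Theorem 4.4(a) for $s=2$, with rows $[1,R]$. It is feasible exactly when its slabs can be scheduled separately so that no boundary cell is used from both sides.

In the new grid, cell $(i,c)$ represents time $14i+c$, so that $(i,14)=(i+1,0)$. Columns $0,\dots,6$ have capacity 1. Columns $8,10,12$ have capacity $2R$, and columns $7,9,11,13$ have capacity 0. For $c\in\{8,10,12\}$, a one-loop job with window $[c-1,c+1]$ must use column $c$. Adding such jobs lets us lower the capacity of individual cells in these columns.

Move slab $t$ to columns $[0,6]$ and shift it down by $(t-1)(2R+1)$ rows. Between each pair of successive slabs we add a *connector*. To describe it, number the rows so that the earlier slab has rows $[1,R]$. For each $k\in[1,R]$, the connector contains the following jobs, except those whose set of rows is empty.

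| Job | Rows | Window |
|---|---|---|
| $a_k$ | $k$ | $[6,8]$ |
| $f_k$ | $[k,\ 2R+1-k]$ | $[8,10]$ |
| $\bar f_k$ | $[k+1,\ 2R-k]$ | $[8,10]$ |
| $g_k$ | $[2R+1-k,\ 2R+k]$ | $[10,12]$ |
| $\bar g_k$ | $[2R+2-k,\ 2R+k-1]$ | $[10,12]$ |
| $e_k$ | $2R+k$ | $[12,14]$ |

Write $k'=R+1-k$. We lower the capacities of the *critical cells*
$$(k,8),\qquad(2R+1-k,10),\qquad(2R+k,12)$$
to $k$, $R$, and $k'$, respectively. The boundary cell in row $k$ of the original grid now has two copies: $(k,6)$ in the earlier slab and $(2R+k,14)$ in the later one.

Rows $k$ and $2R+1-k$ contain the same $2k-1$ jobs of type $f$ from this connector, namely $f_k$ and the pairs $f_i,\bar f_i$ with $i<k$. Likewise, rows $2R+1-k$ and $2R+k$ contain the same $2k'-1$ jobs of type $g$, namely $g_k$ and the pairs $g_i,\bar g_i$ with $i>k$.

Consider a coarse schedule in which the earlier slab uses $(k,6)$. Then $a_k$ uses $(k,8)$, so at least $k$ jobs of type $f$ use column 10 in row $k$. They still use column 10 in row $2R+1-k$. This leaves room there for at most $R-k=k'-1$ jobs of type $g$, so at least $k'$ of them use column 12. These jobs fill cell $(2R+k,12)$, which forces $e_k$ into $(2R+k,14)$. The later slab therefore avoids its copy of the boundary cell. Hence the original instance is feasible.

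Conversely, take a schedule of the original instance that respects the limits, and keep it on each slab. If the earlier slab uses $(k,6)$, put $a_k,f_k,g_k,e_k$ at the right ends of their windows and $\bar f_k,\bar g_k$ at the left ends. Otherwise do the opposite. This creates no conflict with either slab.

Each of the pairs listed above puts one job in each end column of its window. Moreover, exactly one of $a_k,f_k$ uses column 8, exactly one of $f_k,g_k$ uses column 10, and exactly one of $g_k,e_k$ uses column 12. The connector thus puts $k$, $k+k'-1=R$, and $k'$ loops in the three critical cells.

A connector uses column 8 only in rows $[1,2R]$, column 10 only in rows $[1,3R]$, and column 12 only in rows $[R+1,3R]$. Connectors are $2R+1$ rows apart, so none uses a critical cell of another. Every other cell in these columns receives at most $R$ jobs of type $f$, at most $R$ jobs of type $g$, and no further job. All capacities are respected. ∎

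### 5.2 A lower bound linear in the number of machines

We now enforce the capacities by long jobs that occupy the unwanted progressions. These jobs can change progressions only a bounded number of times, so they stay fixed during one of many copies of the instance. A repetition argument of this kind also appears in Bodlaender and Mallem (2026).

**Theorem 5.2.** *Unless P = NP, no polynomial-time algorithm for $F|reentry,\,p_{ijk}=1,\,r_j|W_{\max}$ guarantees*
$$W_{\max}\le W^*+\frac m{15}.$$
*The same holds for the guarantee $W_{\max}\le(\frac32-\varepsilon)W^*+\gamma$, for any constants $\varepsilon\in(0,\frac12]$ and $\gamma\ge0$.*

*Proof.* Take a coarse instance from the proof of Lemma 5.1. For each $c\in[0,13]$, add a group of $\kappa(c)+\kappa(c+1)+\kappa(c+2)$ one-loop jobs with limit 2 and a common release date congruent to $c$ modulo 14. Choose these dates at least three units apart and later than every admissible start time of the existing loops. Feasibility is unchanged. Call the resulting instance $J$.

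The new jobs ensure the following property.

$(*)$ *If the jobs of $J$ have a coarse schedule for a 14-periodic capacity function $\kappa'$ with the same sum per period as $\kappa$, then $\kappa'=\kappa$.*

Indeed, $\delta=\kappa'-\kappa$ satisfies $\delta(c)+\delta(c+1)+\delta(c+2)\ge0$ for all $c$. The left sides sum to zero over a period, so they all vanish. Hence $\delta$ has period 3 as well as period 14. It is therefore constant, and so it is zero.

We now define the flow shop instance. Fix an integer constant $\lambda\ge15$, and let
$$K=2R\lambda,\qquad m=14K,\qquad N=6Km.$$
Choose the smallest integer $D\ge2$ such that all admissible start times in $J$ are less than $14D$. For each $h\in[1,N]$, create a copy of every job $j$ of $J$, with $\mathcal L_j$ loops and release date $K\rho_j+hDm$. We call $[hDm,(h+1)Dm-1]$ the *span* of copy $h$. In addition, for each $x\in[0,m-1]$ with
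$$x\bmod K\ \ge\ \kappa(\lfloor x/K\rfloor),$$
create a *filler* job with release date $x$ and $(N+1)D+1$ loops. There are $m-\sum_{c=0}^{13}\kappa(c)$ fillers. The instance has polynomial size even in unary.

**(i) If $J$ is feasible, then $W^*<2K+2R$.** Let the fillers run without waiting. For $q=14$ we have $\tau_t=Kt$, and the fillers leave the first $\kappa(t)$ times of block $t$ free. Apply Lemma 3.2 to a coarse schedule of $J$, and shift the resulting times by $hDm$ for copy $h$. The release dates are respected, and no job waits longer than $2K+2R-1$.

**(ii) If $W^*<3K$, then $J$ is feasible.** Consider an optimal schedule. Each filler starts its first loop before time $m+3K<Dm$ and its last loop no earlier than $(N+1)Dm$. The intervals between its successive start times therefore cover all spans.

Call such an interval *bad* if its two endpoints differ by more than $m$. Each filler has fewer than $3K$ bad intervals. The endpoints of a bad interval differ by less than $m+3K<Dm$, so it meets at most two spans. As $N=6Km$, the span of some copy $h$ meets no bad interval.

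Within this span, each filler starts loops at exactly the times of one residue class modulo $m$. Different fillers have different classes. Let $\kappa'(t)$ be the number of times in block $t$ outside these classes. Then $\kappa'$ has period 14 and the same sum per period as $\kappa$.

For the jobs of copy $h$, set $T_{jk}=\lfloor(S_{jk}-hDm)/K\rfloor$. Since $W_j<3K$,
$$T_{j1}\ge\rho_j,\qquad T_{j,k+1}\ge T_{jk}+14,\qquad T_{j\mathcal L_j}\le\rho_j+14(\mathcal L_j-1)+2.$$
In particular, these loops start within the span, so each value $t$ occurs at most $\kappa'(t)$ times. By $(*)$ we have $\kappa'=\kappa$, and $J$ is feasible.

It remains to compare the two cases. Since $2R=K/\lambda\le K/15$, we have $2K+2R+m/15\le3K$. For a sufficiently large constant $\lambda$, we also have
$$\left(\tfrac32-\varepsilon\right)(2K+K/\lambda)+\gamma\le3K.$$
An algorithm with either guarantee would return a value below $3K$ exactly when $J$ is feasible. By Lemma 5.1, this implies P = NP. ∎

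## 6 Conclusion and outlook

Release dates and waiting limits separate unit-time reentrant flow shops from preemptive parallel machines. Three loops and two units of waiting make the problem strongly NP-complete, and both values are minimal unless P = NP. The parallel machine model is still accurate to within two loop lengths, and it is NP-hard to be accurate to within one fifteenth of a loop. When waiting times are short, the BMRL rule gives an error proportional to the optimum and interrupts each job at most once.

We have not determined the best polynomial-time performance ratio, which lies between $3/2$ and $5$ unless P = NP, or the best constant in the additive error. Our reductions use an unbounded number of machines and jobs with different numbers of loops. It would be interesting to know whether the problem remains hard when jobs differ only in their release dates, so that minimizing $W_{\max}$ amounts to minimizing the maximum flow time. Finally, BMRL decides each block without looking at later releases, but its block length depends on a known limit. This raises the question of what can be achieved online when the optimum is unknown.
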